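\documentclass{article}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\paragraph{Proof}}{\hfill$\square$\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\opt}{opt}

\begin{document}

\title{Learning Functions of Halfspaces on the Hypercube\\ in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem of learning a Boolean function of $k$ halfspaces from uniformly random examples in $\{-1,1\}^n$. The algorithm of \cite{kos} needs time $n^{O(k^2/\epsilon^2)}$ to reach error $\epsilon$. A later algorithm \cite{gkm} is polynomial in $n$ and $1/\epsilon$ for fixed $k$, but it uses membership queries. Without queries no such algorithm was known, even for an intersection of two halfspaces. We give one for every fixed $k$. It also works under arbitrary label noise, where it achieves error $(1+\gamma)\opt+\epsilon$ for any fixed $\gamma>0$, and under any unknown distribution whose density with respect to the uniform one is polynomially bounded.
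\end{abstract}

\section{Introduction}
\emph{Intersections of halfspaces} are among the simplest Boolean functions whose learnability is not understood. Baum \cite{baum} gave a polynomial time algorithm for two halfspaces through the origin under symmetric distributions, and much is known under Gaussian and log-concave distributions \cite{vempala,dikz,dkm}. The uniform distribution on $\{-1,1\}^n$ has been harder. Klivans, O'Donnell and Servedio \cite{kos} learn any function of $k$ halfspaces in time $n^{O(k^2/\epsilon^2)}$, and polynomial regression \cite{kkms} tolerates label noise in time $n^{\mathrm{poly}(k/\epsilon)}$. Gopalan, Klivans and Meka \cite{gkm} obtain time $(nk/\epsilon)^{O(k)}$ with membership queries. From random examples, no $2^{o(n)}$ time algorithm was known for two halfspaces and $\epsilon=1/n$ until the distribution-free algorithm of Alman, Patel and Servedio \cite{aps}, which takes time $2^{\sqrt n(\log n)^{O(k)}}$. For two halfspaces this has since become $2^{O(\sqrt n)}$ \cite{two}. For a single halfspace with adversarial noise, a fully polynomial algorithm with error $\opt^{\Omega(1)}+\epsilon$ was found only recently \cite{cksv}; see also \cite{near}.

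In this paper we prove that polynomial time suffices. Fix $k$ and $\gamma>0$, and suppose that no point has probability more than $M2^{-n}$. The distribution is otherwise unknown and the labels are arbitrary. We find a hypothesis of error at most $(1+\gamma)\opt+\epsilon$ in time $(nM/\epsilon)^{O(1)}$, where $\opt$ is the least error of a function of $k$ halfspaces. The exponent depends only on $k$ and $\gamma$. The case $M=1$, $\opt=0$ settles the problem above. We also get a polynomial time algorithm, at any fixed accuracy, for learning such a function from its satisfying assignments in the sense of \cite{dds}, provided that they form an inverse polynomial fraction of the cube.

The difficulty is that the points on which a good hypothesis still errs may lie in very thin slabs around the unknown hyperplanes, where low degree polynomials do not resolve the labels. We fit an explicit model to these points by minimizing a log loss. Unlike the target function, the model can be queried. Using such queries we compute a short list of subspaces of logarithmic dimension, which contain the normal of every heavy slab of the model up to an error proportional to the width of the slab. Exhaustive search inside a subspace, together with polynomials outside it, then either improves the model or predicts the label.

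Several ingredients come from earlier work. Fitting a model until a family of tests cannot reject it is the method of \cite{ttv}, and our outer loop is the agnostic boosting of Kalai and Kanade \cite{kk}. Growing a subspace by conditional moments is used in \cite{dikz}, and dimension reduction by queries in \cite{dkktz}, both for Gaussians. Our block argument adapts Peres's proof of noise stability \cite{peres} to non-product measures, using conditionally independent copies as in \cite{hk}. Lemma~\ref{width} is in the spirit of Chang's lemma \cite{chang} and uses optimal designs \cite{kw}. The main new step is Theorem~\ref{structure}.

\section{Risk Minimization}
Let $U$ be the uniform distribution on the cube, let $|\cdot|$ be the Euclidean norm, and put $\sign(0)=1$. We write $\mathcal H_k$ for the class of functions
\[
f(x)=F\big(\sign(w_1\cdot x-\theta_1),\dots,\sign(w_k\cdot x-\theta_k)\big),
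\qquad F:\{-1,1\}^k\to\{-1,1\}.
\]
For a distribution $D$ on labelled examples, the risk of $h$ is $\err(h)=\Pr_D[h(x)\ne y]$, and $\opt=\min_{f\in\mathcal H_k}\err(f)$.

All costs are expressed through one parameter $L\ge\log_2 n$, which we may assume exceeds any required constant. Constants may depend on the quantities declared fixed, such as $k$ and $\gamma$. An algorithm is \emph{efficient} if it uses $2^{O(L)}$ samples and arithmetic operations on reals. In particular, the lists that it outputs have length $2^{O(L)}$. By \emph{w.h.p.} we mean with failure probability at most $2^{O(L)}\exp(-2^L)$. Expectations of variables bounded by $2^{O(L)}$ can be estimated efficiently to accuracy $2^{-O(L)}$ w.h.p., and in the proofs we assume that all such estimates succeed.

A distribution $p$ is \emph{$L$-smooth} if $p(x)\le 2^LU(x)$ for all $x$. A \emph{weight} is a function $W$ from a cube to $[0,1]$, given by a procedure that on input $x$ flips a coin with success probability $W(x)$. A call to this procedure counts as one operation. Let $q_W$ be the distribution proportional to $W$. The weight is \emph{$L$-dense} if $\E_UW\ge2^{-L}$. In that case $q_W$ is $L$-smooth and can be sampled efficiently by rejection. A \emph{test} is an explicitly described function into $[-1,1]$ that can be evaluated in $2^{O(L)}$ operations, without calling any weight.

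The following algorithm is given samples from $p$, a number $a\in[2^{-L},1]$, and a tolerance $\tau\in(0,1)$ with $1/\tau=2^{O(L)}$. It is also given an efficient procedure $\mathcal T$ that maps an $(L+1)$-dense weight to a list of tests.

\begin{algorithm}[ht]
\SetAlgoLined
\textbf{Initialization:} $H=0$, $s=a\tau/12$\;
\For{$\lceil2/s^2\rceil$ rounds}{
let $W=1/(1+e^{-H})$ and $G(\phi)=\E_U[W\phi]-a\E_p\phi$\;
estimate $G(1)$ to within $s$\;
if this estimate has absolute value at most $2s$, also estimate $G(\phi)$ to within $s$ for all $\phi\in\mathcal T(W)$\;
\eIf{some estimate $\widehat G(\phi)$ has absolute value more than $2s$}
{\textbf{update} $H\leftarrow H-s\,\sign(\widehat G(\phi))\,\phi$\;}
{\textbf{output} $W$ and the list $\mathcal T(W)$, and stop\;}
}
report failure\;
\caption{Fit$(p,a,\tau,\mathcal T)$}
\end{algorithm}

\begin{lemma}\label{fit}
Fit is efficient, and w.h.p. the following hold. Any output satisfies $\E_UW\ge(1-\tau)a$ and $|\E_{q_W}\phi-\E_p\phi|\le\tau$ for all $\phi$ in the output list. If $a2^np(x)\le1$ for all $x$, then Fit does not fail.
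\end{lemma}
\begin{proof}
The procedure $\mathcal T$ is called only when $|G(1)|\le3s=a\tau/4$, so $W$ is then $(L+1)$-dense. Since $H$ is a linear combination of $2^{O(L)}$ tests, $W$ can be evaluated efficiently. At an output,
\[
a\,|\E_{q_W}\phi-\E_p\phi|\le|G(1)|+|G(\phi)|\le a\tau/2 .
\]
Now suppose that $\xi=a2^np$ takes values in $[0,1]$. The log loss $\E_U[\ln(1+e^H)-\xi H]$ is then nonnegative, and it starts at $\ln2$. Its derivative in the direction $\phi$ is $G(\phi)$ and its second derivative is at most $1/4$. Each update therefore lowers it by at least $s^2/2$, so some round makes no update.
\end{proof}

Our task is to construct $\mathcal T$ so that agreement on its tests forces agreement on $\mathcal H_k$.

\section{Smooth Distributions}
We use the following published facts.
\begin{itemize}
\item[(F1)] \cite{mtt} There is $R=2^{O(n\log(2n))}$ such that every halfspace on the cube has a representation with $|w|\le R$ and $|w\cdot x-\theta|\ge1$ for all $x$.
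\item[(F2)] \cite{vc} Fix $\eta>0$. For a class of sets of VC dimension $v\ge1$, a sample of size $O(v)$ estimates all their probabilities to within $\eta$, with probability at least $1/2$.
\item[(F3)] \cite{odonnell} Under $U$, a polynomial $P$ of degree at most $t$ satisfies $\|P\|_s\le s^{t/2}\|P\|_2$ for $s\ge2$.
\item[(F4)] \cite{rv} There is an absolute constant $c_0>0$ such that, for every orthogonal projection $P$ of rank $\rho$ and every vector $y$, we have $\Pr_U[|Px-y|<\sqrt\rho/2]\le2^{1-c_0\rho}$.
\item[(F5)] \cite{erdos} If $Z\ge1$ of the numbers $\Delta_1,\dots,\Delta_m$ exceed $2\sigma$ in absolute value, then at most a $Z^{-1/2}$ fraction of their $2^m$ subset sums lie in any interval of length $2\sigma$.
\end{itemize}
A \emph{halfspace over} a subspace $V$ is a function $\sign(v\cdot x-\theta)$ with $v\in V$.

\begin{lemma}\label{net}
Fix $\eta>0$. Given $V$ of dimension $O(L)$ and samples from any distribution on $\R^n$, we can efficiently list halfspaces over $V$ so that w.h.p. every halfspace over $V$ disagrees with some listed one with probability at most $\eta$.
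\end{lemma}
\begin{proof}
Draw $O(L)$ points. For each of their $2^{O(L)}$ labellings, find a consistent halfspace over $V$, if there is one, by linear programming. Disagreement sets of two such halfspaces have VC dimension $O(L)$, so by (F2) this works with probability at least $1/2$. Take the union of $2^{L+1}$ independent lists.
\end{proof}

The next lemma says that a smooth distribution has large moments only in a few directions.

\begin{lemma}\label{moments}
Fix an even $t\ge2$. From samples of an $L$-smooth distribution $\lambda$ we can efficiently find subspaces $V'$ and $V''$ such that w.h.p.
\begin{itemize}
\item[(a)] $\dim V'\le5L$, and $\E_\lambda(r\cdot x)^2\le4$ for every unit vector $r\perp V'$;
\item[(b)] $\dim V''\le16tL^t$, and $\E_\lambda(r\cdot x)^t\le(5\sqrt t)^t$ for every unit vector $r\perp V''$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $P$ be an orthogonal projection of rank $\rho$ and let $g$ be a standard Gaussian vector. Then
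\[
\E_Ue^{|Px|^2/4}=\E_g\E_Ue^{Pg\cdot x/\sqrt2}\le\E_ge^{|Pg|^2/4}=2^{\rho/2}.
\]
Smoothness and Jensen's inequality give $\E_\lambda|Px|^2\le3L+1.4\rho$. Estimate $\E_\lambda xx^\top$ to operator norm error $1$, and let $V'$ be spanned by the eigenvectors of the estimate with eigenvalue at least $3$. The true quadratic form is at most $4$ on unit vectors orthogonal to $V'$, and at least $2$ on unit vectors in $V'$. Hence $2\dim V'\le3L+1.4\dim V'$.

(b) Let $\varrho=\lambda/U$, and let $P$ now denote the part of its Fourier expansion of degree at most $t$. By H\"older's inequality and (F3),
\[
\|P\|_2^2=\E_U[\varrho P]\le\|\varrho\|_{L/(L-1)}\|P\|_L\le2L^{t/2}\|P\|_2 .
\]
Write $\partial_ih=(h|_{x_i=1}-h|_{x_i=-1})/2$. Let $\Gamma$ be the Gram matrix of the parts of degree less than $t$ of $\partial_1\varrho,\dots,\partial_n\varrho$. Then $\tr\Gamma\le t\|P\|_2^2\le4tL^t$. The Fourier coefficients of $\varrho$ are moments of $\lambda$, so we can estimate $\Gamma$ to operator norm error $1/4$. Let $V''$ be spanned by the eigenvectors of the estimate with eigenvalue at least $1/2$. It has the stated dimension, and $r^\top\Gamma r\le1$ for unit $r\perp V''$.

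Split such an $r$ as $r'+r''$, where $r'$ holds the coordinates larger than $t^{-1/2}$ in absolute value. There are at most $t$ of them, so $|r'\cdot x|\le\sqrt t$. Put $h=(r''\cdot x)^{t-1}$ and $b^t=\E_\lambda(r''\cdot x)^t$, with $b\ge0$. Writing $\varrho$ and $h$ as affine functions of $x_i$ shows that
\[
\E_\lambda[x_ih]=\E_U[h\,\partial_i\varrho]+\E_\lambda[\partial_ih].
\]
Multiply by $r_i$ and sum over $i$. The left side becomes at least $b^t-\sqrt t\,b^{t-1}$. The first term on the right becomes at most $\|h\|_2\sqrt{r^\top\Gamma r}\le(2t)^{t/2}$. For the second we use $|\partial_ih|\le t|r''_i|(|r''\cdot x|+2/\sqrt t)^{t-2}$. This gives
\[
b^t\le\sqrt t\,b^{t-1}+(2t)^{t/2}+t\,(b+2/\sqrt t)^{t-2}.
\]
If $b\ge4\sqrt t$, the right side is at most $(1/4+1/8+\sqrt e/16)b^t<b^t$. So $b<4\sqrt t$, and the claim follows from the triangle inequality.
\end{proof}

With access to a weight we can also find the directions in which the distribution is too concentrated. Until the end of Section 4, $W$ is an $L$-dense weight and $d=x-x'$, where $x$ and $x'$ are independent samples from $q_W$.

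\begin{lemma}\label{spread}
We can efficiently find $V_0$ of dimension $O(L)$ such that w.h.p. every $r\perp V_0$ satisfies $\E(r\cdot d)^2\le9|r|^2$ and $\E|r\cdot d|\ge|r|/10$.
\end{lemma}
\begin{proof}
The first bound holds once $V_0$ contains the subspace of Lemma~\ref{moments}(a). For the second, let $I$ be a uniformly random set of coordinates, independent of $x\sim q_W$. Let $x_I$ be $x$ with the other coordinates set to zero, and put $\mu=\E[x_I\mid I,x_{I^c}]$. Pinsker's inequality in each coordinate, subadditivity of entropy and the chain rule give
\[
\E|\mu|^2\le2KL(q_W,U)\le2L.
\]
The matrix $J=\E\mu\mu^\top$ equals $\E x_I\tilde x_I^\top$, where $\tilde x_I$ is a fresh sample of $x_I$ given $I$ and $x_{I^c}$. Rejection sampling produces $\tilde x_I$ in at most $1/\E_UW\le2^L$ trials on average over $x$. By Markov's inequality, aborting after $2^{O(L)}$ trials causes negligible bias. We can thus estimate $J$ to operator norm error $10^{-4}$. Add to $V_0$ the $O(L)$ eigenvectors of the estimate with eigenvalue at least $2\cdot10^{-4}$. Every unit $r\perp V_0$ then has $\E|r\cdot\mu|\le0.02$.

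Let $A=r\cdot x_I$, $B=r\cdot x_{I^c}$, $S=A+B$ and $Y=A-B$. Given $x$, the variable $Y$ is a sum with independ signs. Its second moment is $1$ and its fourth moment is at most $3$, so $\E|Y|\ge1/\sqrt3$. Also
\[
A\sign B\le|S|-|B|\le\tfrac32|S|-\tfrac12|Y|,
\qquad \E[A\sign B]=\E[(r\cdot\mu)\sign B]\ge-0.02 .
\]
Hence $\E|S|\ge0.17$. Moreover $|\E S|=2|\E\, r\cdot\mu|\le0.04$. By Jensen's inequality, $\E|r\cdot d|\ge\E|S-\E S|\ge0.1$.
\end{proof}

\section{Robust Subspace Recovery}
Fix an absolute constant $0<\delta\le10^{-6}$ with $H_2(12\delta)\le c_0/4$, where $H_2$ is the binary entropy. Define
\[
K(\eta)=\{u\in\R^n:\Pr[\,|u\cdot d|>1\,]\le\eta\}.
\]
Vectors in $K(\delta)$ may be exponentially long. We will nevertheless find one subspace of dimension $O(L)$ at constant distance from them. The first step is to do this for a given finite set.

\begin{lemma}\label{width}
Given a set $\mathcal F\subseteq K(6\delta)$ of $2^{O(L)}$ vectors of length at most $R\sqrt n$, we can efficiently find $V$ of dimension at most $C_0L$ with $\dist(u,V)\le6$ for all $u\in\mathcal F$. The constant $C_0$ is absolute and does not depend on the size of $\mathcal F$.
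\end{lemma}
\begin{proof}
Let $N$ be the least integer larger than $4(L+2)/c_0$. Choose a distribution $\pi$ on $\mathcal F$ maximizing $\log\det Q$, where $Q=\mathrm{Id}+N\E_\pi uu^\top$. By first order optimality, there is $\kappa$ such that $u^\top Q^{-1}u\le\kappa$ on $\mathcal F$, with equality on the support of $\pi$. Averaging gives $\tr(\mathrm{Id}-Q^{-1})=N\kappa$. We claim that $\kappa\le16$.

Suppose not. Draw $u_1,\dots,u_N$ independently from $\pi$ and put $z_i=Q^{-1/2}u_i$. Then $|z_i|^2=\kappa$ and $\E z_iz_i^\top\preceq\mathrm{Id}/N$, so $\E(z_i\cdot z_j)^2\le\kappa/N$ for $i\ne j$. Fix an outcome with
\[
\sum_{i\ne j}(z_i\cdot z_j)^2\le N\kappa .
\]
With probability at least $1/2$, the vector $d$ violates at most $12\delta N$ of the constraints $|u_i\cdot d|\le1$. There are at most $2^{c_0N/4}$ possibilities for the set of violated constraints in that event. Hence there are a set $S$ of at least $3N/4$ indices and a point $x'$ such that, by smoothness,
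\begin{equation}\label{many}
\Pr_{x\sim U}\big[\,|u_i\cdot(x-x')|\le1\text{ for all }i\in S\,\big]\ge2^{-L-1-c_0N/4}.
\end{equation}
The Gram matrix of $(z_i)_{i\in S}$ has at most $N\kappa/(\kappa/2)^2\le N/4$ eigenvalues below $\kappa/2$. The Gram matrix of $(u_i)_{i\in S}$ dominates it, because $Q\succeq\mathrm{Id}$. So the matrix with rows $(u_i)_{i\in S}$ has $\rho\ge N/2$ singular values that are at least $\sqrt{\kappa/2}$. Let $P$ project onto the corresponding right singular vectors. On the event in (\ref{many}),
\[
|P(x-x')|^2\le2N/\kappa<\rho/4 .
\]
By (F4) this has probability at most $2^{1-c_0N/2}$, which contradicts (\ref{many}) and the choice of $N$.

It follows that the semidefinite constraints
\[
0\preceq X\preceq\mathrm{Id},\qquad\tr(\mathrm{Id}-X)\le17N,\qquad u^\top Xu\le17\quad(u\in\mathcal F)
\]
are feasible. Moving $Q^{-1}$ slightly towards $\mathrm{Id}/2$ shows that the feasible set contains a ball of radius $1/\mathrm{poly}(n,R)$. The ellipsoid method therefore finds a solution $X$ efficiently. Let $V$ be spanned by its eigenvectors with eigenvalue at most $1/2$. Then $\dim V\le34N$ and $\dist(u,V)^2\le2u^\top Xu\le34$.
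\end{proof}

\begin{lemma}\label{descent}
There is an absolute constant $C$ such that we can efficiently find $V$ of dimension $O(L)$ for which, w.h.p., $\dist(u,V)\le C$ for all $u\in K(\delta)$ with $|u|\le R$.
\end{lemma}
\begin{proof}
Put $b=1+300/\sqrt\delta$ and $C=6b+100$. For $i\le\lceil\log_2R\rceil$ we construct $V_i\supseteq V_0$, of dimension at most $\dim V_0+C_0L$, that works for those $u$ which also satisfy $|u|\le2^i$. The subspace $V_0$ of Lemma~\ref{spread} works for $i=0$. Suppose that we have $V_i$ and that $|u|\le2^{i+1}$. Since $u/2\in K(\delta)$, we know that $\dist(u,V_i)\le2C$.

\textbf{Refining.} Given a subspace $V\supseteq V_0$, apply Lemma~\ref{net} to the distribution of $d$, with $\eta=\delta$. For each listed $h$, compute a vector $g_h$ within distance $0.01$ of $\E[h(d)d]$, and call $V+\R g_h$ a child of $V$.

Write $u=v+r$ with $v\in V$ and $r\perp V$, and suppose that $|r|>100$. For some listed $h$, with probability at least $1-2\delta$ we have both $h(d)=\sign(v\cdot d)$ and $|u\cdot d|\le1$. On this event
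\[
-h(d)\,r\cdot d\ge|v\cdot d|-1\ge|r\cdot d|-2 .
\]
Using Cauchy--Schwarz on the complement and Lemma~\ref{spread}, we get
\[
-\E[h(d)\,r\cdot d]\ge|r|/10-2-6\sqrt{2\delta}\,|r|\ge0.07|r| .
\]
So $|g_h\cdot r|\ge0.06|r|$. By Lemma~\ref{spread} again, the component of $g_h$ orthogonal to $V$ has length at most $3.01$. The squared distance from $u$ to this child is therefore at most $(1-10^{-4})|r|^2$.

Let $\mathcal V$ consist of $V_i$ and its descendants for a sufficiently large constant number of generations. It has $2^{O(L)}$ members, each of dimension $O(L)$, and one of them is within distance $100$ of $u$.

\textbf{Pruning.} For each $V\in\mathcal V$, draw $O(L)$ samples $d_j$, enough for (F2) to apply with error $\delta$ to the sets $\{|v\cdot d|>b\}$, $v\in V$. Inside $V$, take the hyperplanes $v\cdot d_j=\pm b$ and the facet hyperplanes of the box $[-R,R]^{\dim V}$ in an orthonormal basis. There are $O(L)$ hyperplanes, so we can enumerate the $2^{O(L)}$ vertices of their arrangement. Repeat this $2^{L+1}$ times. For each vertex $v$ obtained, estimate $\Pr[|v\cdot d|>b]$ to within $\delta$, and put $v/b$ in $\mathcal F$ if the estimate is at most $5\delta$. Then $\mathcal F\subseteq K(6\delta)$. Let $V_{i+1}$ be the sum of $V_0$ and the subspace given by Lemma~\ref{width}.

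Take $V\in\mathcal V$ within distance $100$ of $u$, and let $v$ be the projection of $u$ onto $V$. Chebyshev's inequality for $(u-v)\cdot d$ gives $\Pr[|v\cdot d|>b]\le2\delta$. W.h.p. (F2) succeeds in some repetition. There $v$ violates at most a $3\delta$ fraction of the constraints $|v\cdot d_j|\le b$. The constraints that it satisfies, together with the box, define a polytope containing $v$. Each vertex of this polytope has true violation probability at most $4\delta$, so it belongs to $b\mathcal F$. By convexity $\dist(v,V_{i+1})\le6b$, and so $\dist(u,V_{i+1})\le C$.
\end{proof}

\section{Block Resampling}
Lemma~\ref{descent} concerns slabs that contain almost all of the mass. We need slabs that contain only a small constant fraction. We get from one to the other by cutting the coordinates into a few intervals and conditioning separately for each.

\begin{theorem}\label{structure}
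Fix $c\in(0,1]$. Given an $L$-dense weight $W$ on $\{-1,1\}^n$, we can efficiently list subspaces of dimension $O(L)$ with the following property. For any $w,\theta$ and $\sigma>0$ such that $|w|\le R\sigma$ and $\Pr_{q_W}[|w\cdot x-\theta|\le\sigma]\ge c$, w.h.p. some listed $V$ has $\dist(w,V)=O(\sigma)$.
\end{theorem}
\begin{proof}
Put $c_1=(c/4)2^{-16/c^2}$. Choose a constant $m$ with $(1-\delta/2)^m\le c_1/4$, and put $\tau=c_1/(8m)$.

\textbf{Doubling blocks.} Let $B_1,\dots,B_m$ be disjoint nonempty intervals of coordinates. We define weights $W_0=W,W_1,\dots,W_m$, where the argument of $W_j$ has two copies of each of $B_1,\dots,B_j$ and one copy of every other coordinate. Put $L_0=L$ and suppose that $W_{j-1}$ is $L_{j-1}$-dense. Write its argument as $(z,y)$, where $z$ is the block $B_j$. Let $a(y)=\E_{z\sim U}W_{j-1}(z,y)$ and $N=\lceil2^{L_{j-1}}/\tau\rceil$, and define
\[
W_j(z,z',y)=W_{j-1}(z,y)\,W_{j-1}(z',y)\cdot\frac1N\sum_{i=0}^{N-1}(1-a(y))^i .
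\]
To flip a coin for the last factor, choose $i$ uniformly and require that $i$ coins of $W_{j-1}(\cdot,y)$ at independent uniform points all fail.

Averaging $W_j$ over $z'$ gives $W_{j-1}(z,y)(1-(1-a(y))^N)/N$. Since $a(1-a)^N\le1/N$, the mean of $(1-a(y))^N$ under $q_{W_{j-1}}$ is at most $\tau$. This has two consequences. First, $W_j$ is $L_j$-dense for $L_j=2L_{j-1}+\log_2(4/\tau)$. As $m$ is constant, $L_j=O(L)$ and all these coins are efficient. Second,
\begin{quote}
$(*)$ deleting either copy of $B_j$ from a sample of $q_{W_j}$ gives a distribution within variation distance $\tau$ of $q_{W_{j-1}}$.
\end{quote}
We call the weight $W_{j-1}(\cdot,y)$ on $\{-1,1\}^{B_j}$ a \emph{section}. Under $q_{W_j}$, given $y$, the copies $z,z'$ are independent samples from this section.

\textbf{The algorithm.} For every choice of $B_1,\dots,B_m$ and every $j$, draw $\lceil2^L/\tau\rceil$ values of $y$ from $q_{W_j}$. Apply Lemma~\ref{descent} to each resulting section, with density parameter $L_m+\log_2(1/\tau)$. Discard any run that exceeds its time or dimension bound. Regard the outputs as subspaces of $\R^n$. List all sums of at most $m$ outputs and at most $m$ coordinate axes.

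\textbf{Some block is concentrated.} Let $\Delta_j=w_{B_j}\cdot(z'-z)$. Call $y$ \emph{good} at step $j$ if
\[
\Pr[\,|\Delta_j|>2\sigma\mid y\,]\le\delta\qquad\text{and}\qquad a(y)\ge\tau\,\E_UW_{j-1}.
\]
We claim that for some $j$, the value $y$ is good with probability at least $\tau$ under $q_{W_j}$.

Let $Z_j$ count the $i\le j$ with $|\Delta_i|>2\sigma$, and let $e_j=\E_{q_{W_j}}2^{-Z_j}$. A sample of $q_{W_m}$ determines $2^m$ points of the cube, by a choice of one copy of each block. By $(*)$, each of them lies in the slab with probability at least $c-m\tau\ge c/2$. The values of $w\cdot x$ at these points are a translate of the subset sums of the $\Delta_j$. By (F5), $\Pr[Z_m\le16/c^2]\ge c/4$, and hence $e_m\ge c_1$.

Suppose that the claim is false. The condition on $a(y)$ fails with probability at most $\tau$ under $q_{W_{j-1}}$, and so at most $2\tau$ under $q_{W_j}$. Thus $\Pr[|\Delta_j|>2\sigma\mid y]>\delta$ outside an event of probability $3\tau$. Since $Z_{j-1}$ is a function of $y$, property $(*)$ gives
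\[
e_j\le(1-\delta/2)(e_{j-1}+\tau)+3\tau .
\]
Therefore $e_m\le(1-\delta/2)^m+4m\tau\le3c_1/4$, a contradiction.

\textbf{Covering the coordinates.} Call an interval \emph{tame} if it occurs as $B_j$, in some choice of blocks, at a step where $y$ is good with probability at least $\tau$. We have shown that among any $m$ disjoint intervals, one is tame.

Scan the coordinates from left to right, repeatedly cutting off the shortest prefix that is not tame. This happens fewer than $m$ times. Each piece becomes tame or empty when its last coordinate is removed, and the final remainder is tame or empty. So the coordinates are partitioned into at most $m$ tame intervals and at most $m$ singletons.

For each of these tame intervals $B$, w.h.p. the algorithm draws a good $y$. Its section has the assumed density, and $w_B/(2\sigma)$ belongs to the set $K(\delta)$ of that section. So one output is within distance $2C\sigma$ of $w_B$. The sum of these outputs and the axes of the singletons is within distance $2Cm\sigma$ of $w$.
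\end{proof}

\section{Functions of Halfspaces and Main Result}
We now construct the tests. At first one of the two distributions is given by a weight.

\begin{lemma}\label{tests}
Fix $k$ and $\gamma\in(0,1]$. There are $\beta=2^{-O(L)}$ and an efficient algorithm that, given an $L$-dense weight $W$ and samples from an $L$-smooth distribution $p$, outputs a list of tests with the following property. If $f\in\mathcal H_k$ has $|\E_{q_W}f-\E_pf|\ge\gamma$, then w.h.p. some listed $\phi$ has $|\E_{q_W}\phi-\E_p\phi|\ge\beta$.
\end{lemma}
\begin{proof}
Write $q=q_W$ and $\lambda=(p+q)/2$. Call $|\E_q\phi-\E_p\phi|$ the \emph{advantage} of $\phi$. Replacing $\phi$ by $\phi'$ changes it by at most $2\E_\lambda|\phi-\phi'|$.

\textbf{A Lipschitz function.} Put $g=\gamma2^{-k-1}$. One of the $2^k$ sign patterns of the halfspaces of $f$ is more likely under $q$ than under $p$ by at least $g$. After changing signs it is $\{\ell_1>0,\dots,\ell_k>0\}$, where $\ell_j(x)=w_j\cdot x-\theta_j$ is as in (F1). Let $c=g/(4k)$, and let $\sigma_j\ge1$ be the least number with $\Pr_q[|\ell_j|\le\sigma_j]\ge c$. Then $\Pr_q[|\ell_j|<\sigma_j]\le c$. With $\psi(s)=\min(1,\max(0,s))$, the function
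\[
\Psi(x)=\prod_{j=1}^k\psi(\ell_j(x)/\sigma_j)
\]
therefore has advantage at least $3g/4$.

Form all sums of $k$ subspaces from Theorem~\ref{structure}, and add to each the subspace of Lemma~\ref{moments}(a) for $\lambda$. For one resulting $V$ we can write, for every $j$,
\[
\ell_j(x)/\sigma_j=a_j(x)+r_j\cdot x,\qquad r_j\perp V,\quad|r_j|=O(1),
\]
where $a_j$ is affine with linear part in $V$. By Chebyshev's inequality there is a constant $b$ with $\Pr_\lambda[\max_j|r_j\cdot x|>b]\le g/16$.

\textbf{One frequency.} Partition $\R$ into the two rays outside $[-b,b+1)$ and $O(1)$ half-open intervals of length at most $g/(32k)$. Choose a representative of each part. For $|s|\le b$, replacing $a$ by its representative $a^*$ changes $\psi(a+s)$ by at most $g/(32k)$. The parts containing $a_1(x),\dots,a_k(x)$ divide the cube into $O(1)$ cells, each an intersection of at most $2k$ halfspaces over $V$.

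For each cell, extend $s\mapsto\prod_j\psi(a_j^*+s_j)$ from $[-b,b]^k$ to a continuous periodic function into $[0,1]$. A Fej\'er mean approximates it uniformly to within $g/32$ and also takes values in $[0,1]$. These trigonometric polynomials depend only on $k$ and $\gamma$. Evaluating them at $(r_j\cdot x)_j$ on their cells gives $\Psi'$ with $\E_\lambda|\Psi-\Psi'|\le g/8$. So $\Psi'$ has advantage at least $g/2$.

Expand $\Psi'$ into its $O(1)$ terms. For some cell and some vector $\xi$ with $|\xi|\le B$, the function $\mathbf 1_{\rm cell}(x)e^{i\xi\cdot x}$ has advantage at least $g'$. Here $B$ and $g'>0$ are constants. Use Lemma~\ref{net} for $\lambda$, with $\eta=g'/(8k)$, to replace the halfspaces of the cell. This gives the indicator $\chi$ of an intersection of at most $2k$ listed halfspaces, such that $\chi(x)e^{i\xi\cdot x}$ has advantage at least $g'/2$. Over all $V$, there are $2^{O(L)}$ candidates for $\chi$, and we can enumerate them.

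\textbf{Removing the unknown frequency.} Choose an even constant $t$ with $2(5eB/\sqrt t)^t\le g'/8$. Let $v_1,\dots,v_J$ be an orthonormal basis of the subspace $V''$ of Lemma~\ref{moments}(b) for $\lambda$, so that $J=L^{O(1)}$. Let $\zeta(x)$ indicate that $|v_j\cdot x|\le L$ for all $j$. By Hoeffding's inequality, $\Pr_\lambda[\zeta=0]\le2^{L+1}Je^{-L^2/2}$. Multiplying by $\zeta$ therefore costs at most $g'/8$ in advantage.

Write $\xi=\xi_1+\xi_2$ with $\xi_1\in V''$ and $\xi_2\perp V''$. Recall that $|e^{is}-\sum_{j<t}(is)^j/j!|\le|s|^t/t!$ for real $s$. Replace $e^{i\xi_2\cdot x}$ by its Taylor polynomial $P_2$ of degree less than $t$. By Lemma~\ref{moments}(b) this costs at most $2(5B\sqrt t)^t/t!\le g'/8$. The absolute values of the coefficients of $P_2$, as a polynomial in $x$, sum to at most $\Lambda=t(1+B\sqrt n)^t=2^{O(L)}$.

Next replace $e^{i\xi_1\cdot x}$ by its Taylor polynomial $P_1$ of degree less than $T=2\lceil AL/\log_2L\rceil$. By smoothness and (F3), this costs at most
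\[
2^{L+1}\Lambda\,(eB/\sqrt T)^T\le2^{L+1}\Lambda\,L^{-T/4}\le2^{L+1}\Lambda\,2^{-AL/2}.
\]
For a large enough constant $A$ this is at most $g'/8$. As a polynomial in the $J$ variables $v_j\cdot x/L$, the polynomial $P_1$ has at most $(J+1)^T$ monomials. The absolute values of its coefficients sum to at most $T(1+BL\sqrt J)^T$. Both quantities are $2^{O(L)}$.

Thus $\chi\zeta P_1P_2$ has advantage at least $g'/8$. It is a linear combination, with total coefficient size $2^{O(L)}$, of the functions
\[
\chi(x)\,\zeta(x)\prod_{i\in S}x_i\prod_{l=1}^{T'}\frac{v_{j_l}\cdot x}{L},\qquad|S|<t,\quad T'<T .
\]
We list all of these, for every candidate $\chi$. They are tests, there are $2^{O(L)}$ of them, and one has advantage $2^{-O(L)}$.
\end{proof}

Minimizing the log loss removes the need for a weight.

\begin{lemma}\label{twosample}
Fix $k$ and $\gamma\in(0,1]$. There are $\beta=2^{-O(L)}\le1$ and an efficient algorithm that, given samples from $L$-smooth distributions $p_+$ and $p_-$, outputs a list of tests with the following property. If $f\in\mathcal H_k$ has $|\E_{p_+}f-\E_{p_-}f|\ge\gamma$, then w.h.p. some listed $\phi$ has $|\E_{p_+}\phi-\E_{p_-}\phi|\ge\beta$.
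\end{lemma}
\begin{proof}
Let $2\beta$ be the advantage in Lemma~\ref{tests} for the parameters $L+1$ and $\gamma/2$. Let $\mathcal T(W)$ be the union of its lists for $(W,p_+)$ and $(W,p_-)$. Run Fit$(p_+,2^{-L},\beta,\mathcal T)$, which does not fail by Lemma~\ref{fit}, and return its list.

On this list $q_W$ and $p_+$ agree to within $\beta$. Lemma~\ref{tests} then forces $|\E_{q_W}f-\E_{p_+}f|<\gamma/2$, and so $|\E_{q_W}f-\E_{p_-}f|>\gamma/2$. Hence some listed test separates $q_W$ from $p_-$ by at least $2\beta$. It separates $p_+$ from $p_-$ by at least $\beta$.
\end{proof}

The learning algorithm uses these tests in the boosting scheme of \cite{kk}. Put $L=\lceil\log_2(8nM/\epsilon)\rceil+O(1)$ and take $\beta$ from Lemma~\ref{twosample}. For a real function $H$, define
\[
\omega(x,y)=\min(1,e^{-yH(x)}),\qquad Z=\E_D\omega,\qquad\mathrm{cor}(\phi)=\E_D[\omega(x,y)\,y\,\phi(x)] .
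\]
Let $p_\pm$ be the distribution of $x$ when $D$ is reweighted by $\omega$ and conditioned on $y=\pm1$.

\begin{algorithm}[ht]
\SetAlgoLined
\textbf{Input:} examples from $D$, and $M$, $\epsilon$\;
\textbf{Initialization:} $H=0$, $s=\epsilon\beta/48$\;
\For{$\lceil2/s^2\rceil+1$ rounds}{
estimate $Z$ to within $\epsilon/4$, and leave the loop if the estimate is at most $3\epsilon/4$\;
estimate $\mathrm{cor}(1)$ and $\mathrm{cor}(\sign H)$ to within $s$\;
if both estimates have absolute value at most $2s$, also estimate $\mathrm{cor}(\phi)$ to within $s$ for all $\phi$ in the list of Lemma~\ref{twosample} for $p_+,p_-$\;
\eIf{some estimate $\widehat{\mathrm{cor}}(\phi)$ has absolute value more than $2s$}
{\textbf{update} $H\leftarrow H+s\,\sign(\widehat{\mathrm{cor}}(\phi))\,\phi$\;}
{leave the loop\;}
}
\textbf{Output} $h=\sign H$\;
\caption{Learn}
\end{algorithm}

\begin{theorem}\label{main}
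Fix $k$ and $\gamma\in(0,1]$, and let $\epsilon\in(0,1)$. Let $D$ be any distribution on $\{-1,1\}^n\times\{-1,1\}$ under which every $x$ has probability at most $M2^{-n}$. Learn runs in time $(2nM/\epsilon)^{O(1)}$, and with probability at least $0.99$ its output satisfies
\[
\err(h)\le(1+\gamma)\opt+\epsilon .
\]
In particular, $\mathcal H_k$ is learnable from uniformly random examples in time $\mathrm{poly}(n,1/\epsilon)$.
\end{theorem}
\begin{proof}
When Lemma~\ref{twosample} is called, $Z\ge\epsilon/2$ and $|\mathrm{cor}(1)|\le3s$. Each label then has weighted mass $(Z\pm\mathrm{cor}(1))/2\ge\epsilon/8$. So $p_+$ and $p_-$ are $L$-smooth and can be sampled efficiently. We evaluate $H$ by computing its successive values in order. The total time is thus $2^{O(L)}$.

Let $\varphi(u)=1-u$ for $u\le0$ and $\varphi(u)=e^{-u}$ for $u>0$. The risk $\E_D\varphi(yH(x))$ is nonnegative and starts at $1$. Its derivative in the direction $\phi$ is $-\mathrm{cor}(\phi)$, and $\varphi'$ is $1$-Lipschitz. Each update lowers it by at least $s^2/2$, so the algorithm takes one of the two exits.

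Since $\omega=1$ wherever $h$ errs, $\err(h)=(Z-\mathrm{cor}(h))/2\le Z$. At the first exit $Z\le\epsilon$, and we are done. At the second, $|\mathrm{cor}(\phi)|\le3s$ for $\phi=1$, for $\phi=h$ and for all listed tests. Every $\phi$ with values in $[-1,1]$ satisfies
\[
\Big|\mathrm{cor}(\phi)-\frac Z2(\E_{p_+}\phi-\E_{p_-}\phi)\Big|\le|\mathrm{cor}(1)|\le3s .
\]
So no listed test separates $p_+$ from $p_-$ by more than $12s/Z\le\beta/2$. Let $f\in\mathcal H_k$ attain $\opt$. Lemma~\ref{twosample} gives $|\E_{p_+}f-\E_{p_-}f|<\gamma$, and hence $\mathrm{cor}(f)\le\gamma Z/2+3s$. As $\omega\le1$,
\[
\opt\ge\frac{Z-\mathrm{cor}(f)}2\ge\Big(1-\frac\gamma2\Big)\frac Z2-\frac{3s}2 .
\]
Using $1/(1-\gamma/2)\le1+\gamma$, we conclude that
\[
\err(h)\le Z/2+3s/2\le(1+\gamma)\opt+5s\le(1+\gamma)\opt+\epsilon .
\]
A union bound over the $2^{O(L)}$ randomized steps gives the success probability.
\end{proof}

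The same tests give a result for positive examples alone.

\begin{theorem}
Fix $k$ and $\gamma\in(0,1]$. Suppose that $f\in\mathcal H_k$ is satisfied by at least a given fraction $\alpha$ of the cube, and let $p$ be uniform on $f^{-1}(1)$. From samples of $p$, in time $(2n/\alpha)^{O(1)}$ and with probability at least $0.99$, we can construct a distribution within variation distance $\gamma$ of $p$. It can be sampled in expected time $(2n/\alpha)^{O(1)}$.
\end{theorem}
\begin{proof}
Let $L=\lceil\log_2(n/\alpha)\rceil+O(1)$ and $\eta=\gamma/4$. Take $\mathcal T$ and $\beta$ from Lemma~\ref{tests} with the parameters $L+1$ and $\eta$. Run Fit with $\tau=\min(\eta,\beta/2)$ for every $a=\alpha(1+\eta)^i\le1$, $i\ge0$. Return $q_W$ for the largest $a$ at which Fit does not fail.

By Lemmas~\ref{fit} and~\ref{tests}, $|\E_{q_W}f-1|<\eta$, so $q_W(f^{-1}(1))\ge1-\eta$. Let $\alpha^*$ be the true fraction of satisfying assignments. No run with $a\le\alpha^*$ fails, so $\E_UW\ge(1-2\eta)\alpha^*$. Since $W\le1$, this gives $(1-2\eta)q_W\le p$ on $f^{-1}(1)$. Therefore
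\[
\sum_x\min(p(x),q_W(x))\ge(1-2\eta)(1-\eta)\ge1-\gamma .
\]
\end{proof}

Some dependence on $\alpha$ is expected here. Without a density assumption, the problem is cryptographically hard already for intersections of two halfspaces \cite{dds}.

\section{Conclusion}
Any function of a fixed number of halfspaces can be learned from uniformly random examples in time polynomial in $n$ and $1/\epsilon$. The same holds under unknown distributions of polynomially bounded density, and under arbitrary label noise up to a factor $1+\gamma$ in the error. Our hypothesis is not itself a function of $k$ halfspaces. The exponent of the running time grows quickly with $k$ and $1/\gamma$, and we have not tried to optimize it. We leave open whether the learner can be made proper, and whether the time $(n/\epsilon)^{O(k)}$ available with queries can be reached without them.

\end{document}
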